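# Exponential Hedging with Bounded Wealth: Sharp Rates in the Entropic Duality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a locally bounded semimartingale that has an equivalent local martingale measure of finite entropy, and a claim that is bounded below and has an exponential moment of order larger than the risk aversion. Hedging strategies with bounded wealth are known to approach the entropic dual value. We estimate the duality gap when wealth must stay in a given interval $[-K,K']$. Under a reverse Hölder inequality we give explicit upper and lower bounds, and for continuous prices the best exponential rates. Without that inequality, suppose that the optimal density has moments of orders $1+a$ and $-b$ and that the optimal wealth has bounded jumps. The gap is then $O(e^{-\gamma K}+e^{-(1+b)K'})$ with $1/\gamma=(1+1/b)^{(1+b)/a}-1$, and both exponents are best possible. If the negative moment or the control of jumps is dropped, convergence can be arbitrarily slow.

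**Key words:** exponential utility, relative entropy, duality gap, credit line, rate of convergence, Azéma–Yor processes, reverse Hölder inequality

## 0. Introduction

An agent with capital $c$ and risk aversion $\alpha$ who has sold a claim $B$ trades in assets $X$ in order to

$$\text{maximize } E\Big[1-e^{-\alpha(c+\int_0^T\vartheta\,dX-B)}\Big]. \tag{0.1}$$

Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002), cited below as DGRSSS, identified the value of this problem as

$$1-\exp\Big(-\inf_{Q'}\big(H(Q'|P)+\alpha c-\alpha E_{Q'}[B]\big)\Big), \tag{0.2}$$

where $Q'$ runs through the local martingale measures of finite relative entropy. Their Theorem 3 says that strategies with bounded wealth already give this value. They assumed a reverse Hölder inequality, which Kabanov/Stricker (2002) removed. Both results concern the limit as the bound on wealth tends to infinity. Neither says how large a credit line is needed for a prescribed accuracy.

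Our first contribution answers this question under exactly the hypotheses of Theorem 3 in DGRSSS. We bound the duality gap from below by the price of an explicit option on the optimal wealth. We bound it from above by a multiple of such a price, plus a term for large jumps. For continuous $X$ this gives exponential convergence, with sharp exponents that depend only on the reverse Hölder constant.

Our second and main contribution does without the reverse Hölder inequality. Suppose that the optimal density has moments of orders $1+a$ and $-b$ and that the optimal wealth has bounded jumps. Stopping the optimal strategy at the credit limit can then send expected utility to $-\infty$. We instead reduce the position gradually as losses accumulate. With a credit line $K$ this leaves a gap of order at most $e^{-\gamma K}$, where

$$\gamma=\gamma(a,b):=\Big((1+1/b)^{(1+b)/a}-1\Big)^{-1}. \tag{0.3}$$

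We also construct a market with continuous prices in which no strategy achieves a better exponent. The option price is of order at most $e^{-aK}$, and $\gamma<a$; for instance, $\gamma(1,1)=1/3$. So the gap can be exponentially larger than the option price.

Section 1 states the three theorems and compares them with earlier work. Section 2 reduces the problem and proves Theorem 1. Section 3 proves the upper bounds in Theorems 2 and 3. Section 4 gives applications, proves sharpness and shows that the additional hypotheses cannot simply be omitted.

## 1. The duality gap

Let $(\Omega,\mathcal F,P)$ carry a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions, with $T\in(0,\infty]$ and $\mathcal F=\mathcal F_T$. Processes are indexed by the closed interval $[0,T]$. Thus martingales are uniformly integrable, and a deterministic time change makes $T$ finite whenever needed.

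Let $X$ be an $\mathbb R^d$-valued semimartingale and $L(X)$ the space of its integrands. Write $\mathbb P_e$ for the equivalent local martingale measures for $X$. Write $\mathbb P_f$ for the absolutely continuous ones with $H(Q'|P):=E_{Q'}[\log\frac{dQ'}{dP}]<\infty$. Fix $\alpha>0$, $c\in\mathbb R$ and a random variable $B$. Our **standing assumption** is that of DGRSSS:

$$\begin{gathered}X\text{ is locally bounded},\qquad \mathbb P_f\cap\mathbb P_e\ne\emptyset,\\ B\text{ is bounded below and } E[e^{(\alpha+\varepsilon)B}]<\infty\text{ for some }\varepsilon>0.\end{gathered}\tag{1.1}$$

Define $P_B$ by $dP_B/dP=e^{\alpha B}/E[e^{\alpha B}]$, and write $E_B$ for its expectation. We use the following facts from Theorem 1 and (1.10)–(1.12) of DGRSSS, which build on Frittelli (2000) and Grandits/Rheinländer (2002). The infimum in (0.2) is attained by a unique $Q\in\mathbb P_f$, and $Q\in\mathbb P_e$. There is $\vartheta^*\in L(X)$ such that $G:=\alpha\int\vartheta^*dX$ is a $Q$-martingale and

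$$Z_T:=\frac{dQ}{dP_B}=e^{h-G_T},\qquad h:=H(Q|P_B). \tag{1.2}$$

The expected utility of $\vartheta^*$ equals (0.2). We denote by $Z$ the density process of $Q$ with respect to $P_B$.

We call $Y=\alpha\int\vartheta\,dX$ a *wealth process*, so that wealth is net of $c$ and measured in units of $1/\alpha$. In particular, $G$ is the *optimal wealth*. For $0<K<\infty$ and $0<K'\le\infty$, let $\Theta(K,K')$ consist of all $\vartheta\in L(X)$ with $-K\le Y\le K'$. The *duality gap* $\Gamma(K,K')$ is defined by

$$\begin{aligned}&\sup_{\vartheta\in\Theta(K,K')}E\Big[1-e^{-\alpha(c+\int_0^T\vartheta dX-B)}\Big]\\&\qquad=1-\big(1+\Gamma(K,K')\big)\exp\Big(-\inf_{Q'\in\mathbb P_f}\big(H(Q'|P)+\alpha c-\alpha E_{Q'}[B]\big)\Big).\end{aligned}$$

The restriction on wealth therefore costs $\frac1\alpha\log(1+\Gamma)$ in cash. The results of DGRSSS and Kabanov/Stricker (2002) say that $\Gamma(K,K)\to0$.

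Put $\chi(x):=e^x-1-x$ and

$$f_{K,K'}(x):=\chi(x+K)I_{\{x<-K\}}+\chi(x-K')I_{\{x>K'\}},\qquad R(K,K'):=E_Q[f_{K,K'}(G_T)].$$

The function $f_{K,K'}$ is convex. The price $R(K,K')$ depends only on the law of $Z_T$. It tends to $0$ as $K,K'\to\infty$, because $f_{K,K'}\le\chi$ and $E_Q[e^{G_T}]=e^h$.

To measure jumps, let $J$ be any finite predictable process with $|\Delta G|\le J$. One exists because $X$ is locally bounded. Set

$$A_t:=\tfrac12[G]^c_t+\sum_{s\le t}\chi(\Delta G_s),\qquad \eta(j):=E_Q\Big[\int_0^TI_{\{J>j\}}\,dA\Big]. \tag{1.3}$$

The *reverse Hölder condition* of DGRSSS, with constant $C$, asks that the density process $Z'$ of some $Q'\in\mathbb P_f\cap\mathbb P_e$ with respect to $P_B$ satisfy

$$E_B\Big[\frac{Z'_T}{Z'_\tau}\log\frac{Z'_T}{Z'_\tau}\,\Big|\,\mathcal F_\tau\Big]\le C\qquad\text{for all stopping times }\tau\le T. \tag{1.4}$$

**Theorem 1.** *Assume (1.1). Then $\Gamma(K,K')\ge R(K,K')$ for all $K,K'$. If (1.4) also holds, then $\eta(j)\to0$ as $j\to\infty$, and for all $K,K'$ and $j\ge0$,*

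$$\Gamma(K+j+2,\,K'+j+2)\le 11\,e^{C}\big(R(K,K')+\eta(j)\big). \tag{1.5}$$

This contains Theorem 3 of DGRSSS. If $|\Delta G|\le j$, we can take $J\equiv j$, so that $\eta(j)=0$. The two bounds then determine $\Gamma$ up to a constant factor and a bounded shift of its arguments.

**Theorem 2.** *Assume (1.1), (1.4) with $C>0$, and that $X$ is continuous. Let $\delta_-\in(-1,0)$ and $\delta_+>0$ be the two solutions of $\delta-\log(1+\delta)=C$. Then*

$$\Gamma(K,K')\le c_C\big(e^{-K/\delta_+}+e^{-K'/|\delta_-|}\big),$$

*where $c_C$ depends only on $C$. For every $C>0$ and each of the two terms, there is such a model in which $\Gamma(K,K')$ is at least a positive multiple of that term.*

We now replace (1.4) by the assumption that, for some $a,b>0$,

$$m:=E_Q[e^{-aG_T}]+E_Q[e^{(1+b)G_T}]<\infty. \tag{1.6}$$

By (1.2), this means that $Z_T^{1+a}$ and $Z_T^{-b}$ are $P_B$-integrable.

**Theorem 3.** *Let $a,b>0$ and let $\gamma$ be given by (0.3).*

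*a) Assume (1.1), (1.6) and $|\Delta G|\le j$ for a constant $j$; for continuous $X$, take $j=0$. Then for all $K,K'$,*

$$\Gamma(K,K')\le4m\big(e^{aj-\gamma K}+e^{-(1+b)(K'-j)}\big).$$

*b) Assume (1.1), (1.6) and that $J$ is nondecreasing. If $E_Q[e^{\lambda J_T}]<\infty$ for some $\lambda>0$, then $\Gamma(K,K)$ decays exponentially. If this holds for all $\lambda>0$, then*

$$\limsup_{K\to\infty}K^{-1}\log\Gamma(K,K)\le-\min(\gamma,1+b).$$

*c) There is a model with continuous $X$ that satisfies (1.1) and (1.6) and in which, as $K\to\infty$ and $K'\to\infty$ respectively,*

$$\Gamma(K,\infty)=e^{-\gamma K+o(K)},\qquad \inf_K\Gamma(K,K')=e^{-(1+b)K'+o(K')}.$$

*If $ab<1+b$, the expected utility in this model of $\vartheta^*$, stopped when $G$ hits $-K$, tends to $-\infty$ as $K\to\infty$.*

**Remark.** The closest earlier results are those of DGRSSS and Kabanov/Stricker (2002). Approximation by strategies with wealth bounded below, for general utility functions, is treated in Schachermayer (2001), Bellini/Frittelli (2002) and Owen/Žitković (2009). Biagini/Černý (2011) approximate by simple strategies. Biagini/Frittelli/Grasselli (2011) and Biagini/Černý (2020) extend the duality to prices that are not locally bounded. These results are qualitative, and we know of no earlier rate for $\Gamma$ in general incomplete markets. Our upper bounds need hypotheses beyond those of Kabanov/Stricker (2002). Subsection 4.4 explains why.

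Several tools are borrowed. The link between a floor on wealth and a put option is classical in complete markets; see Cox/Huang (1989). The strategy for (1.5) refines the truncation and stopping argument in Lemma 9 of DGRSSS. The equation for $\delta_\pm$ comes from the sharp theory of weights on an interval; see Vasyunin (2004) and Beznosova/Reznikov (2011). Lemma 6 below is a martingale version of such estimates.

The wealth process in Lemma 7 is of the type introduced by Azéma/Yor (1979); see also Carraro/El Karoui/Obłój (2012). Its representation as a mixture of stopped strategies is used in Dawid et al. (2011). The market in subsection 4.3 is modelled on the Skorokhod embeddings of Perkins (1986) and Hobson/Pedersen (2002). What is new in Theorem 3 is the liquidation profile, the exponent (0.3) and the proof that it is optimal.

## 2. Reduction and proof of Theorem 1

We first express everything under $Q$.

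**Lemma 4.** *Assume (1.1). Then*

$$1+\Gamma(K,K')=\inf E_Q[e^{G_T-Y_T}], \tag{2.1}$$

*where the infimum is over wealth processes with $-K\le Y\le K'$. For each such $Y$, the process $G-Y$ is a $Q$-submartingale and*

$$E_Q[e^{G_T-Y_T}]-1\ge E_Q[\chi(G_T-Y_T)]\ge R(K,K'). \tag{2.2}$$

**Proof.** By (1.2),

$$E[e^{\alpha B-Y_T}]=E[e^{\alpha B}]\,e^{-h}\,E_Q[e^{G_T-Y_T}].$$

Dividing by the same identity for $Y=G$ gives (2.1).

A stochastic integral of a local martingale that is bounded below is a supermartingale, by Ansel/Stricker (1994) and Fatou's lemma. Hence $G-Y$ is a $Q$-submartingale and $E_Q[G_T-Y_T]\ge0$. This is the first inequality in (2.2). The second holds because $\chi(x-y)\ge f_{K,K'}(x)$ for $-K\le y\le K'$. **q.e.d.**

**Lemma 5.** *Assume (1.1) and (1.4). Then*

$$1\le E_Q[e^{G_T-G_\tau}\,|\,\mathcal F_\tau]\le e^C\qquad\text{for all stopping times }\tau\le T, \tag{2.3}$$

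*and $E_Q[A_T]<\infty$.*

**Proof.** From (1.2) we get $E_Q[e^{G_T}|\mathcal F_\tau]=e^h/Z_\tau$ and $E_Q[\log Z_T|\mathcal F_\tau]=h-G_\tau$. Therefore

$$\log E_Q[e^{G_T-G_\tau}|\mathcal F_\tau]=h-G_\tau-\log Z_\tau=E_B\Big[\frac{Z_T}{Z_\tau}\log\frac{Z_T}{Z_\tau}\,\Big|\,\mathcal F_\tau\Big]. \tag{2.4}$$

Lemma 4 of DGRSSS says that if some measure satisfies (1.4), then so does $Q$, with the same constant. Together with Jensen's inequality this gives (2.3).

Thus $V:=e^{G-h}Z$ takes values in $[e^{-C},1]$. Put $Z_t^*:=\sup_{s\le t}Z_s$. Since $h<\infty$, Doob's $L\log L$ inequality gives $E_B[Z_T^*]<\infty$. For a partition $0=t_0<\dots<t_n=T$, the martingale property of $G$ and the Bayes rule yield

$$0\le E_Q[\chi(G_{t_{i+1}}-G_{t_i})\,|\,\mathcal F_{t_i}]=E_B[V_{t_{i+1}}-V_{t_i}\,|\,\mathcal F_{t_i}]\,/\,V_{t_i}.$$

Consequently

$$E_Q\Big[\sum_i\chi(G_{t_{i+1}}-G_{t_i})\Big]\le e^CE_B\Big[\sum_iZ^*_{t_i}(V_{t_{i+1}}-V_{t_i})\Big]\le e^CE_B[Z_T^*].$$

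The last step is summation by parts, using $V_T-V_{t_i}\le1$. As the mesh tends to $0$, the sum on the left converges in probability to $\int_0^Te^{-G_-}\,d(e^G)-G_T$. This equals $A_T$ by Itô's formula, and Fatou's lemma completes the proof. **q.e.d.**

**Proof of Theorem 1.** The lower bound is in Lemma 4. Lemma 5 and dominated convergence give $\eta(j)\to0$. To prove (1.5), put $N:=\int I_{\{J>j\}}dG$ and

$$\tau:=\inf\{t:\ G_t\notin(-K-1,K'+1)\text{ or }|N_t|\ge1\}\wedge T.$$

The wealth process $Y:=(G-N)^\tau$ lies in $(-K-2,K'+2)$ before $\tau$, and its jumps are bounded by $j$. So it stays in $[-K-j-2,K'+j+2]$.

Let $F:=\{G_\tau\notin(-K-1,K'+1)\}\cup\{|N_\tau|\ge1\}$. Outside $F$ we have $\tau=T$. Since $G_T-Y_T=N_\tau+(G_T-G_\tau)$, (2.3) implies

$$E_Q[e^{G_T-Y_T}]\le E_Q[e^{N_\tau}]+(e^C-1)E_Q[e^{N_\tau}I_F]. \tag{2.5}$$

For both $u(x)=e^x-1$ and $u=\chi$, Itô's formula gives

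$$u(N_{t\wedge\tau})=\int_0^{t\wedge\tau}u'(N_-)\,dN+\int_0^{t\wedge\tau}e^{N_-}I_{\{J>j\}}\,dA.$$

The last term is at most $e\int_0^TI_{\{J>j\}}dA$, which is $Q$-integrable. The first integral is thus a local $Q$-martingale with an integrable lower bound, hence a supermartingale. We obtain

$$E_Q[e^{N_\tau}]\le1+e\,\eta(j),\qquad E_Q[\chi(N_\tau)]\le e\,\eta(j).$$

We now use the elementary inequality

$$e^x\le4\chi(x)\qquad\text{for }|x|\ge1, \tag{2.6}$$

and the fact that $f_{K,K'}\ge1/e$ outside $(-K-1,K'+1)$. They give

$$E_Q[e^{N_\tau}I_F]\le4E_Q[\chi(N_\tau)]+e^2E_Q[f_{K,K'}(G_\tau)]\le4e\,\eta(j)+e^2R(K,K'),$$

where the last step uses the convexity of $f_{K,K'}$. Insert these bounds in (2.5) and note that $e^2<4e<11$. **q.e.d.**

## 3. The upper bounds in Theorems 2 and 3

**Lemma 6.** *Assume (1.1), (1.4) with $C>0$, and that $G$ is continuous. Let $\delta\in\{\delta_-,\delta_+\}$ and $\sigma:=\operatorname{sign}\delta$. Then, with a constant depending only on $C$,*

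$$Q\Big[\sup_t(-\sigma G_t)\ge l\Big]\le\text{const.}\ e^{-l/|\delta|}\qquad\text{for all }l\ge0.$$

**Proof.** Put $M:=-\sigma G$ and $S:=\sup_tM_t$, and let

$$q(l):=Q[S\ge l],\qquad w(l):=e^{-\sigma l}q(l),\qquad \Psi(l):=\int_l^\infty w(s)\,ds.$$

Optional stopping at the hitting time of $l$ by $M$, together with (2.3), gives

$$E_Q[(M_T-l)I_{\{S\ge l\}}]=0,\qquad E_Q[e^{-\sigma M_T}I_{\{S\ge l\}}]\le e^Cw(l). \tag{3.1}$$

Both relations survive if $M$ is stopped on reaching a level $n$, because $e^G$ is a submartingale. We may therefore assume that $S$ is bounded while proving (3.3), and then let $n\to\infty$.

On $\{S\ge l\}$, direct integration shows that

$$e^{-\sigma S}\big(1+\sigma(S-M_T)\big)=e^{-\sigma l}-\sigma e^{-\sigma l}(M_T-l)+\int_l^Se^{-\sigma s}(M_T-s)\,ds.$$

By Fubini's theorem and the first relation in (3.1),

$$E_Q\big[e^{-\sigma S}\big(1+\sigma(S-M_T)\big)I_{\{S\ge l\}}\big]=w(l). \tag{3.2}$$

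We also have $E_Q[e^{-\sigma S}I_{\{S\ge l\}}]=w(l)-\sigma\Psi(l)$. Apply the tangent inequality $e^x\ge e^\delta(1+x-\delta)$ with $x=\sigma(S-M_T)$. With (3.1) and (3.2), it yields

$$e^Cw(l)\ge e^\delta\big((1-\delta)w(l)+|\delta|\Psi(l)\big).$$

Since $e^C=e^\delta/(1+\delta)$, this says that $\Psi\le\frac{|\delta|}{1+\delta}w$. Now $w=-\Psi'$ almost everywhere and $w(0)=1$, so

$$\Psi(l)\le\frac{|\delta|}{1+\delta}\,e^{-(\sigma+1/|\delta|)l}. \tag{3.3}$$

The assertion follows from $\Psi(l)\ge e^{-\sigma l-1}q(l+1)$. **q.e.d.**

**Proof of the upper bound in Theorem 2.** We have

$$R(K,K')\le\int_0^\infty Q[G_T<-K-x]\,dx+\int_0^\infty e^x\,Q[G_T>K'+x]\,dx.$$

Since $|\delta_-|<1$, Lemma 6 bounds this by a multiple of $e^{-K/\delta_+}+e^{-K'/|\delta_-|}$. For $K,K'>2$, apply (1.5) with $J\equiv0$ and $j=0$. Otherwise take $Y=0$ in (2.1), which gives $\Gamma\le e^C-1$. **q.e.d.**

We turn to the strategy behind Theorem 3. Given $a,b,K>0$, put

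$$\kappa:=\frac a{1+b},\qquad l_0:=\frac{\gamma K}a,\qquad l_1:=l_0\Big(1+\frac1b\Big)^{1+1/\kappa}.$$

Define the continuous nonincreasing function

$$\varphi(l):=\begin{cases}1,&l\le l_0,\\ (1+b)(l/l_0)^{-\kappa/(1+\kappa)}-b,&l_0\le l\le l_1,\\ 0,&l\ge l_1.\end{cases}$$

The agent will hold the fraction $\varphi(l)$ of $\vartheta^*$ once the worst loss of $G$ has reached $l$. The measure $\pi:=-d\varphi$ is a probability on $[l_0,l_1]$. Its partial mean $k(l):=\int_0^ls\,\pi(ds)$ satisfies

$$k(l)=\kappa l\big(\varphi(l)+b\big)-\gamma K\quad\text{for }l_0\le l\le l_1,\qquad k(l_1)=K. \tag{3.4}$$

The first identity follows by integration. For the second, (0.3) gives

$$\kappa bl_1=\gamma K(1+1/b)^{1/\kappa}=(1+\gamma)K.$$

**Lemma 7.** *Let $\Lambda\ge0$ be a nondecreasing predictable process with $G\ge-\Lambda$, and suppose that $|\Delta G|\le j$ on $\{\Lambda\le l_1\}$. Then there is a stochastic integral $Y$ of $G$ with $-K\le Y\le K'$ and*

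$$E_Q[e^{G_T-Y_T}]-1\le e^{-\gamma K}E_Q\big[e^{a\Lambda_T}+e^{(1+b)G_T}\big]+4e^{-(1+b)(K'-j)}E_Q[e^{(1+b)G_T}].$$

*This uses only that $G$ is a $Q$-martingale null at $0$.*

**Proof.** We may assume that the right-hand side is finite. Put $\bar G:=\sup_tG_t$.

1) Let $\tilde Y:=\int\varphi(\Lambda)\,dG$ and $G^{(l)}:=\int I_{\{\Lambda\le l\}}dG$. The stochastic Fubini theorem gives $\tilde Y=\int G^{(l)}\pi(dl)$.

The predictable set $\{\Lambda\le l\}$ is a random interval starting at $0$. So $G^{(l)}$ is $G$ stopped at the right endpoint of this interval if the endpoint belongs to it, and just before the endpoint otherwise. Hence $-l\le G^{(l)}\le\bar G$, and $G^{(l)}=G$ on $\{\Lambda\le l\}$. Integrating with respect to $\pi$ gives

$$-K\le\tilde Y\le\bar G,\qquad \tilde Y_T\ge\varphi(\Lambda_T)G_T-k(\Lambda_T). \tag{3.5}$$

2) On $\{\Lambda_T\le l_0\}$ we have $\tilde Y_T=G_T$. On the complement, put $l:=\Lambda_T\wedge l_1$ and $p:=(\varphi(l)+b)/(1+b)\in[0,1]$. By (3.4) and (3.5),

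$$G_T-\tilde Y_T\le(1-\varphi(l))G_T+k(l)=-\gamma K+p\,al+(1-p)(1+b)G_T.$$

The last two terms form a convex combination of $al\le a\Lambda_T$ and $(1+b)G_T$. In both cases we therefore have the pathwise inequality

$$e^{G_T-\tilde Y_T}\le1+e^{-\gamma K}\big(e^{a\Lambda_T}+e^{(1+b)G_T}\big). \tag{3.6}$$

If $K'=\infty$, take $Y=\tilde Y$.

3) Let $j<K'<\infty$. The jumps of $\tilde Y$ are bounded by $j$, because $\varphi$ vanishes beyond $l_1$. Let $Y$ be $\tilde Y$ stopped at the first time it is at least $K'-j$. Then $-K\le Y\le K'$. If the stop occurs, $\bar G\ge Y_T\ge K'-j$, and so

$$e^{G_T-Y_T}\le e^{(1+b)(\bar G-K'+j)}.$$

If it does not occur, (3.6) applies. Doob's $L^2$ inequality for the submartingale $e^{(1+b)G/2}$ gives $E_Q[e^{(1+b)\bar G}]\le4E_Q[e^{(1+b)G_T}]$, and the assertion follows.

Finally, if $K'\le j$, take $Y=0$ and use $e^x-1\le e^{(1+b)x}$. **q.e.d.**

**Proof of Theorem 3 a) and b).** Put $U_t:=\sup_{s<t}(-G_s)$, with $U_0:=0$. This process is predictable, and Doob's inequality gives $E_Q[e^{aU_T}]\le4E_Q[e^{-aG_T}]$. Part a) is Lemma 7 with $\Lambda=U+j$.

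For b), take $\Lambda=U+nJ$ with $n\ge1$. By Hölder's inequality, $E_Q[e^{a'\Lambda_T}]<\infty$ when $1/a'=1/a+n/\lambda$. Apply Lemma 7 with $a'$ in place of $a$. Then $l_1=\beta K$, where $\beta$ depends only on $a'$ and $b$, and $|\Delta G|\le\beta K/n$ on $\{\Lambda\le l_1\}$. Therefore

$$\Gamma(K,K')\le\text{const.}\big(e^{-\gamma(a',b)K}+e^{-(1+b)(K'-\beta K/n)}\big).$$

The first claim follows with $n=1$ and $K'=(\beta+1)K$, because $\Gamma(K',K')\le\Gamma(K,K')$. If all $\lambda$ are allowed, every $a'<a$ can be used with every $n$. Take $K'=K$, let $n\to\infty$ in the resulting exponent, and then let $a'\uparrow a$. **q.e.d.**

## 4. Applications and examples

### 4.1. Two consequences for continuous prices

The lower bound in Theorem 1 gives a converse to Theorem 3 a).

**Corollary 8.** *Assume (1.1) and that $X$ is continuous.*

*a) A bound $\Gamma(K,K')\le\text{const.}\,(e^{-sK}+e^{-s'K'})$ holds with some $s>0$ and $s'>1$ if and only if (1.6) holds for some $a,b>0$.*

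*b) $\Gamma(K,K)$ decays faster than every exponential if and only if $E_B[Z_T^p]<\infty$ for all real $p$.*

**Proof.** Sufficiency follows from Theorem 3 a), since $\gamma(a,b)\to\infty$ as $a\to\infty$ for fixed $b$. Necessity follows from

$$Q[G_T\le-K-1]+Q[G_T\ge K'+1]\le e\,R(K,K')\le e\,\Gamma(K,K').\qquad\textbf{q.e.d.}$$

**Example.** Let $X=X_0+M+\int d\langle M\rangle\lambda$ be continuous with $\mathbb P_e\neq\emptyset$, where $M$ is a local $P$-martingale. Put $N:=\int\lambda\,dM$ and $B:=\langle N\rangle_T/(2\alpha)$. Suppose that $E[e^{(1+\varepsilon)\langle N\rangle_T/2}]<\infty$ for some $\varepsilon>0$. Theorem 10 of DGRSSS and the discussion before it show that (1.1) holds and that $Q$ is the minimal martingale measure, with $dQ/dP=\mathcal E(-N)_T$.

We claim that $\Gamma(K,K)$ decays exponentially here, with no further assumption. Indeed, $Z_T$ is a multiple of $e^{-N_T-\langle N\rangle_T}$. For conjugate exponents $p,q$, Hölder's inequality and $E[\mathcal E(-psN)_T]\le1$ give

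$$E_B[Z_T^s]\le\text{const.}\ E\big[e^{q(ps^2-2s+1)\langle N\rangle_T/2}\big]^{1/q}.$$

The coefficient $q(ps^2-2s+1)$ equals $p$ at $s=1$ and $q$ at $s=0$. Choosing first $p<1+\varepsilon$ and then $q<1+\varepsilon$, we get finiteness for some $s>1$ and for some $s<0$. Hence (1.6) holds and Theorem 3 a) applies.

### 4.2. Sharpness in Theorem 2

All remaining examples have $\alpha=1$ and $B=0$, and are built in the same way. We start from a probability $Q$ and a locally bounded $Q$-martingale $X$. We choose a stochastic integral $G$ of $X$ that is a $Q$-martingale with $e^h:=E_Q[e^{G_T}]<\infty$, and set $dP/dQ:=e^{G_T-h}$. Then $H(Q|P)=h$, so (1.1) holds.

Suppose that there are bounded wealth processes $Y^n$ with $E_Q[e^{G_T-Y^n_T}]\to1$. For every $Q'\in\mathbb P_f$ we have $E_{Q'}[Y_T^n]=0$, so Jensen's inequality gives

$$H(Q'|P)\ge-\log E[e^{-Y_T^n}]\longrightarrow h.$$

Thus $Q$ and $G$ are the optimizers of section 1. By Lemma 7, such $Y^n$ exist whenever $G$ is continuous and satisfies (1.6).

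**Proof of sharpness in Theorem 2.** Fix $\delta\in\{\delta_-,\delta_+\}$ with sign $\sigma$, and let $T=\infty$. Let $M$ be a $Q$-Brownian motion stopped when it first falls $|\delta|$ below its running maximum $S$. This stopping time is integrable, and $S_T$ is exponentially distributed with mean $|\delta|$; see Taylor (1975). Take $X=G=-\sigma M$. Since $M_T=S_T-|\delta|$, (1.6) holds for small $a,b$.

Let $x=S_\tau-M_\tau$ for a stopping time $\tau$. With conditional probability $x/|\delta|$, the process is stopped before it returns to its maximum. Otherwise it starts afresh from that maximum. Since $E_Q[e^{-\sigma S_T}]=1/(1+\delta)$, we get

$$E_Q[e^{G_T-G_\tau}|\mathcal F_\tau]=e^{\delta-\sigma x}\Big(\frac x{|\delta|}+\frac{1-x/|\delta|}{1+\delta}\Big)=e^C(1+\sigma x)e^{-\sigma x}\le e^C.$$

By (2.4), condition (1.4) holds with constant $C$. The exponential law of $S_T$ shows that $R(K,K')$ is at least a positive multiple of $e^{-K/\delta_+}$ if $\sigma=1$, and of $e^{-K'/|\delta_-|}$ if $\sigma=-1$. Now use $\Gamma\ge R$. **q.e.d.**

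### 4.3. Sharpness in Theorem 3

The market is a sequence of fair bets. Before each bet, a coin that cannot be hedged decides whether play continues.

Let $\kappa=a/(1+b)$ and $\rho:=1/(1+\kappa)\in(0,1)$, and put

$$u_n:=1-\rho/n,\qquad w_n:=u_1\cdots u_n,\qquad p_n:=w_{n-1}-w_n,\qquad r_n:=e^{-an}(n+1)^{-2},$$

with $w_0=r_0=1$. For some $c_0>0$ we have

$$w_n\sim c_0n^{-\rho},\qquad p_n=\rho w_{n-1}/n\sim c_0\rho n^{-1-\rho}. \tag{4.1}$$

Let $T=1$ and $t_n:=1-1/n$. Under $Q$, take a Brownian motion $W$ and $\{0,1\}$-valued variables $\xi_n$, all independent, with $Q[\xi_n=1]=r_n/r_{n-1}$. The filtration is the usual augmentation of the one that observes $W$ and reveals $\xi_n$ at time $t_n$. Let $U_n$ be an event of probability $u_n$ determined by $W_{t_{n+1}}-W_{t_n}$. Define

$$\Omega_n:=\{\xi_1=\dots=\xi_n=1\}\cap U_1\cap\dots\cap U_{n-1},\qquad\Omega_n^-:=\Omega_n\cap U_n,\qquad\Omega_n^+:=\Omega_n\setminus U_n,$$

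$$X_t=G_t:=\sum_{n\ge1}I_{\Omega_n}\Big(\frac n\rho\,Q[U_n^c\,|\,\mathcal F_t]-1\Big).$$

The $n$-th term is a continuous martingale that moves only on $[t_n,t_{n+1}]$ and is bounded by $nI_{\Omega_n}/\rho$. Since $Q[\Omega_n]\le r_n$, the process $G$ is a continuous $Q$-martingale. Moreover,

$$G_{t_{n+1}}=-n\ \text{ on }\Omega_n^-,\qquad G_T=\kappa n\ \text{ on }\Omega_n^+,\qquad Q[\Omega_n^+]=r_np_n.$$

Finally, $G_T=-n$ on $\Omega_n^-\setminus\Omega_{n+1}$ and $G_T=0$ outside $\Omega_1$. Each of the two expectations in (1.6) is therefore at most $1+\sum_{n\ge1}e^{an}r_n\le2$. We define $P$ as in subsection 4.2.

**Lemma 9.** *In this model, put $v_n:=2+\log\big((n+1)^2/p_n\big)$. If $\Gamma(K,\infty)<e^{-al}$, then*

$$(N-K)\,w_N\le\sum_{n=1}^Np_n\big(a(n-l)^++v_n\big)\qquad\text{for all }N\ge1. \tag{4.2}$$

**Proof.** By Lemma 4, there is a wealth process $Y\ge-K$ such that $D:=G-Y$ is a continuous $Q$-submartingale with $E_Q[\chi(D_T)]\le e^{-al}$. Put

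$$x_0:=0,\qquad x_n:=E_Q[D_{t_{n+1}}|\Omega_n^-],\qquad d_n:=E_Q[D_T|\Omega_n^+].$$

For $n\ge2$, continuity of $D$ shows that $\xi_n$ is independent of the pair $(D_{t_n},I_{\Omega_{n-1}^-})$. Since $\Omega_n=\Omega_{n-1}^-\cap\{\xi_n=1\}$, we obtain $E_Q[D_{t_n}|\Omega_n]=x_{n-1}$. This also holds for $n=1$, because $D_0=0$. The submartingale property now gives

$$x_{n-1}\le u_nx_n+(1-u_n)d_n.$$

Multiply by $w_{n-1}$, sum over $n\le N$ and use $x_N\le K-N$. This yields

$$(N-K)w_N\le\sum_{n\le N}p_nd_n.$$

By Jensen's inequality, $r_np_n\chi(d_n)\le e^{-al}$. So (2.6) implies

$$d_n\le2+\log^+\frac{e^{-al}}{r_np_n}\le a(n-l)^++v_n.\qquad\textbf{q.e.d.}$$

**Proof of Theorem 3 c).** The upper bounds come from part a). Suppose that $\lambda>0$ and $\Gamma(K,\infty)<e^{-a\lambda K}$ along a sequence $K\to\infty$. We show that $a\lambda\le\gamma$.

Put $\mu:=\lambda(1+1/b)^{1+1/\kappa}$ and use (4.2) with $l=\lambda K$ and $N=\lfloor\mu K\rfloor$. By (4.1), $\sum_np_nv_n<\infty$. Dividing by $c_0K^{1-\rho}$ and letting $K\to\infty$, we get

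$$(\mu-1)\mu^{-\rho}\le a\int_\lambda^\mu\rho s^{-1-\rho}(s-\lambda)\,ds=a\Big(\frac{\mu^{1-\rho}-\lambda^{1-\rho}}{1-\rho}-(\mu-\lambda)\mu^{-\rho}\Big).$$

Now $(\lambda/\mu)^{1-\rho}=b/(1+b)$ and $a/(1-\rho)=(1+b)(1+\kappa)$. After multiplication by $\mu^\rho$, the inequality becomes

$$\mu-1\le(1+\kappa)\mu-a(\mu-\lambda).$$

Since $a-\kappa=\kappa b$, this is equivalent to

$$1\ge\kappa b\mu-a\lambda=a\lambda\big((1+1/b)^{1/\kappa}-1\big)=a\lambda/\gamma.$$

This proves that $\Gamma(K,\infty)=e^{-\gamma K+o(K)}$.

For the upper bound on wealth, take $n=\lceil(K'+1)/\kappa\rceil$. For every $K$,

$$\Gamma(K,K')\ge R(K,K')\ge r_np_n/e=e^{-(1+b)K'+o(K')}.$$

Finally, let $Y$ be $G$ stopped on hitting $-K$, and let $n=\lceil K\rceil+1$. On $\Omega_n^+$ we have $Y_T=-K$ and $G_T=\kappa n$. Hence

$$E_Q[e^{G_T-Y_T}]\ge r_np_ne^{\kappa n+K}=e^{(1+\kappa-a)K+o(K)}.$$

This tends to infinity if $ab<1+b$. **q.e.d.**

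### 4.4. Can the hypotheses be dropped?

Since $\Gamma\ge R$, exponential convergence requires $Z_T\in L^{1+a}(P_B)$ for some $a>0$. The next result shows that neither the negative moment nor the control of jumps can be omitted. In particular, the theorem of Kabanov/Stricker (2002) admits no general rate, even for continuous $X$ and exponentially small $R(K,\infty)$.

**Proposition 10.** *Let $a>0$ and let $\omega$ be a positive function with $\omega(K)\to0$ as $K\to\infty$. In each of the following classes there is a model satisfying (1.1) with $\limsup_{K\to\infty}\Gamma(K,\infty)/\omega(K)=\infty$.*

*a) $X$ is continuous and $Z_T\in L^{1+a}(P_B)$.*

*b) $X$ is bounded, (1.4) holds, and $Z_T$ has moments of all real orders.*

**Proof.** Choose $K_i\uparrow\infty$ with $\omega(K_i)\le4^{-i}$.

a) Consider the numbers of subsection 4.3 at $b=0$, where $\kappa=a$. Induction gives $Nw_N=\kappa\sum_{n\le N}np_n$, so (4.2) then reads

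$$a\sum_{n\le N}p_n(n\wedge l)\le Kw_N+\sum_{n\le N}p_nv_n.$$

By (4.1), $\sum np_n=\infty$ and $\sum p_nv_n<\infty$. We can therefore fix $l$ with $a\sum_np_n(n\wedge l)>\sum_np_nv_n$. Since $w_N\to0$, for each $K$ the inequality (4.2) fails for some $N$. Both sides of (4.2) are continuous in $b$, so it also fails for small $b>0$. By Lemma 9, there are $b_i>0$ such that the model with parameters $(a,b_i)$ has $\Gamma(K_i,\infty)\ge e^{-al}$.

Now draw an index $i$ at time $0$ with $Q$-probability $2^{-i}$, and run the $i$-th model. Then $E_Q[e^{-aG_T}]\le2$ and $E_Q[e^{G_T}]\le2$. Use Lemma 7 in the first finitely many models and do not trade in the others. This produces the bounded wealth processes required in subsection 4.2, so $Q$ is optimal. Conditioning on the index and using (2.2) gives $\Gamma(K_i,\infty)\ge2^{-i}e^{-al}$.

b) Take a one-period model in which $N$ is known at time $0$ and equals an integer $n_i\ge\max(2,2K_i)$ with $Q$-probability $2^{-i}$; choose the $n_i$ distinct. Given $N=n$, let $G_T$ take the values $-n$, $1$ and $-1$ with $Q$-probabilities

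$$e^{-n^2},\qquad\tfrac12\big(1+(n-1)e^{-n^2}\big),\qquad\tfrac12\big(1-(n+1)e^{-n^2}\big).$$

Put $X:=G/N$. Then $G$ is a $Q$-martingale and $G_T$ has all exponential moments. The bounded wealth processes $I_{\{N\le n\}}G$ show that $Q$ is optimal. Since $G_T\le1$, (2.4) gives (1.4) with $C=1$.

A wealth process $Y\ge-K_i$ has $Y_T=\psi G_T$ for some $\mathcal F_0$-measurable $\psi\le K_i/N$. On $\{N=n_i,\,G_T=1\}$ we therefore have $G_T-Y_T\ge1/2$. By (2.2), $\Gamma(K_i,\infty)\ge2^{-i-1}\chi(1/2)$. **q.e.d.**
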